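# Exact Norm Exponents for Sparse Graph Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph matrices are the random matrices from which average-case Sum-of-Squares lower bounds are assembled. On $G(n,1/2)$, a minimum vertex separator determines the norm of each one up to logarithmic factors. On $G(n,n^{-\beta})$ there is an upper bound in terms of the *sparse* minimum vertex separator, and the Densest $k$-Subgraph lower bound of Jones, Potechin, Rajendran and Xu rests on it.

We determine the actual norm. For every fixed shape, every $\beta\in(0,1)$ and every failure probability $n^{-\eta}$, we find the best possible bound up to polylogarithmic factors. We do the same for linear combinations of graph matrices. The separator bound is the best high-probability bound exactly when the shape has no subgraph of negative weight. Otherwise the exponent depends on which of certain sums of Euler characteristics vanish. It has a closed form when $1/\beta$ is an integer, and it is $\mathsf{C_=P}$-hard even to approximate when $\beta$ is irrational. As an application, no bounded-degree equivariant spectral test with a polynomial gap detects a planted dense subgraph beyond the log-density threshold.

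The proof rewrites a graph matrix in terms of the shapes that can occur in the random graph. We then show by decoupling that such shapes cannot cancel one another in operator norm.

## 1 Introduction

A *shape* $\alpha$ is a small graph with two tuples $U_\alpha,V_\alpha$ of distinguished vertices. Its *graph matrix* $\mathbf M_\alpha$ has rows and columns indexed by placements of these tuples in a random graph $G$, and each entry is a signed count of the copies of $\alpha$ extending the placement. Moment matrices built by pseudocalibration are linear combinations of graph matrices [BHK+16], and proofs of their positivity proceed by comparing norms.

For $G\sim G(n,1/2)$ the norm is $n^{(|V(\alpha)|-s)/2}$ up to logarithms, where $s$ is the least size of a vertex set separating $U_\alpha$ from $V_\alpha$ [AMP16]. For $G\sim G(n,p)$ with $p=n^{-\beta}$, size is replaced by the weight $w_\alpha(S)=|S|-\beta|E(S)|$, where $E(S)$ is the set of edges inside $S$. Put
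$$s(\alpha)=\min_{S\text{ separator}}w_\alpha(S),\qquad b(\alpha)=\frac{|V(\alpha)|-s(\alpha)}2 .$$
Then $\|\mathbf M_\alpha\|\le\widetilde O(n^{b(\alpha)})$ with high probability [JPR+21, RT23].

This bound comes from moments, so it is sensitive to dense subgraphs that almost never appear in $G$. In their work on Densest $k$-Subgraph, Jones, Potechin, Rajendran and Xu [JPRX23] condition such subgraphs away to obtain a better upper bound. They also discuss a weight function that accounts for absent edges, and explain why it does not fit their analysis. We ask the question behind both devices: **what is the norm of a sparse graph matrix, and is it given by a separator at all?**

### 1.1 Our contributions

Throughout, $\beta\in(0,1)$ is fixed, $p=n^{-\beta}$, and "with high probability" means with probability $1-o(1)$.

For an edge set $F$ and a vertex set $S$, let $w_F(S)$ be $|S|$ minus $\beta$ times the number of edges of $F$ inside $S$. The *deficiency* of $F$ is $\operatorname{def}(F)=-\min_S w_F(S)\ge0$. A copy of $F$ occurs in $G$ with probability $\Theta(n^{-\operatorname{def}(F)})$. For $\eta\ge0$, call $F$ *$\eta$-admissible* if $\operatorname{def}(F)\le\eta$. We apply both terms to a shape through its edge set.

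The $\eta$-admissible subsets of $E(\alpha)$ form a simplicial complex. For a face $F$, let
$$\mu_\eta(F)=\sum_{\substack{F\subseteq F'\subseteq E(\alpha)\\F'\ \eta\text{-admissible}}}(-1)^{|F'\setminus F|}.$$
Up to sign, this is the reduced Euler characteristic of the link of $F$.

Let $\alpha_F$ be the shape with edge set $F$ and vertex set $U_\alpha\cup V_\alpha\cup V(F)$. Call a face $F$ *visible* if the sum of $\mu_\eta(F')$ over all $F'$ with $\alpha_{F'}\cong\alpha_F$ is nonzero. Faces of maximum size have $\mu_\eta=1$, so they are visible. Define
$$\theta(F)=b(\alpha_F)+|V(\alpha)\setminus V(\alpha_F)|-\frac\beta2|E(\alpha)\setminus F|,\qquad \nu_\eta(\alpha)=\max_{F\text{ visible}}\theta(F).$$

**Theorem 1.1 (Norm of a sparse graph matrix).** *For every shape $\alpha$ and every $\eta\ge0$ there are $c,C>0$ such that, for large $n$:*

1. *(Upper bound) $\Pr\big[\|\mathbf M_\alpha\|>n^{\nu_\eta(\alpha)}\log^Cn\big]\le n^{-\eta-c}$.*
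2. *(Lower bound) $\Pr\big[\|\mathbf M_\alpha\|\ge n^{\nu_\eta(\alpha)}/\log^Cn\big]\ge c\,n^{-\eta}$.*
3. *(Concentration) If $\beta$ is irrational, then $\|\mathbf M_\alpha\|\ge n^{\nu_0(\alpha)}/\log^Cn$ with high probability.*

Thus $\nu_0(\alpha)$ is the best exponent in a high-probability bound, and $\eta\mapsto\nu_\eta(\alpha)$ describes the whole polynomial upper tail. The main step holds for arbitrary coefficients.

**Theorem 1.2 (Admissible shapes do not cancel).** *Let $\mathcal T$ be a finite set of pairwise non-isomorphic $\eta$-admissible shapes. There are $c,C>0$ with the following property. For real numbers $c_\tau$, which may depend on $n$, let*
$$\mathbf P=\sum_{\tau\in\mathcal T}c_\tau\mathbf M_\tau,\qquad B=\max_{\tau\in\mathcal T}|c_\tau|\,n^{b(\tau)}.$$
*Then, for large $n$:*

1. *$\|\mathbf P\|\le B\log^Cn$ with probability $1-n^{-\omega(1)}$.*
2. *$\|\mathbf P\|\ge B/\log^Cn$ with probability at least $c\,n^{-\eta}$.*
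3. *If $\eta=0$ and $\beta$ is irrational, then $\|\mathbf P\|\ge B/\log^Cn$ with high probability.*

Section 3 reduces any linear combination of bounded-size shapes to this case. The next theorem says how far separators go.

**Theorem 1.3 (Separator formulas).** *Let $\alpha$ be a shape.*

1. *If $\operatorname{def}(\alpha)\le\eta$, then $\nu_\eta(\alpha)=b(\alpha)$. Otherwise $\nu_\eta(\alpha)\le b(\alpha)-\operatorname{def}(\alpha)+\eta$.*
2. *If $1/\beta$ is an integer, then $\nu_0(\alpha)=b(\alpha)-\operatorname{def}(\alpha)$.*
3. *Let $w^*$ be the minimum, over separators $S$ and their placements in $G$, of*
$$|S|-\beta\cdot\#\{\text{edges of }E(S)\text{ present in }G\}+\beta\cdot\#\{\text{edges of }E(S)\text{ absent from }G\}.$$
*If $\beta$ is irrational, then $\|\mathbf M_\alpha\|\le\widetilde O(n^{(|V(\alpha)|-w^*)/2})$ with high probability.*

Part 2 includes $p=n^{-1/2}$, the central case for Densest $k$-Subgraph. There the optimal bound is the separator bound multiplied by the probability that $G$ contains $\alpha$. Part 3 is the inequality proposed in [JPRX23, Appendix B], with the minimum taken over all placements. It is not tight, and our next result gives a reason.

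**Theorem 1.4 (Hardness of the exponent).** *Fix an irrational $\beta\in(0,1)$. Given a shape $\alpha$ with $v$ vertices, $e$ edges and $U_\alpha=V_\alpha=\emptyset$, it is $\mathsf{C_=P}$-hard to distinguish*
$$\nu_0(\alpha)\le v-\frac{\beta e}2-\sqrt v\qquad\text{from}\qquad\nu_0(\alpha)=v-\frac{\beta e}2 .$$

Take, say, $\beta=1/\sqrt2$. A formula that alternates boundedly many minima and maxima of an efficiently computable quantity over subgraphs can be evaluated in the polynomial hierarchy. Since $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}\subseteq\mathsf{NP}^{\mathsf{C_=P}}$ [Tod91], no such formula gives the exponent unless the hierarchy collapses.

Finally we return to Densest $k$-Subgraph. In the planted model with exponents $\kappa\in(0,1)$ and $\gamma\in(0,\beta)$, each vertex is planted independently with probability $n^{\kappa-1}$. A pair of planted vertices is an edge with probability $n^{-\gamma}$, and any other pair is an edge with probability $p$.

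**Theorem 1.5 (Spectral tests).** *Suppose $\gamma>\max\{\kappa\beta,\ \beta/2+2\kappa-1\}$. Let $\mathbf P$ be a linear combination of graph matrices of bounded-size shapes, with coefficients depending arbitrarily on $n$. If $\|\mathbf P\|\le t_n$ with high probability under $G(n,p)$, then $\|\mathbf P\|\le t_n\log^{O(1)}n$ with high probability in the planted model.*

For $\kappa\le1/2$ the hypothesis is the log-density condition $\gamma>\kappa\beta$ of [BCC+10]. The threshold is exact: when $\gamma$ is below the maximum, a subgraph count or the signed edge count separates the two models [DMW23].

### 1.2 Three examples

Let $2/3<\beta<4/5$, and let $\alpha=K_4$ with $U_\alpha=(1)$ and $V_\alpha=(2)$. The separator bound has exponent $3\beta$, and the conditioning argument of [JPRX23] gives $4-3\beta$. Every proper subset of $E(\alpha)$ is visible, and $\theta$ is largest on $K_4$ minus an edge. The true exponent is $\nu_0(\alpha)=2\beta$, which is below both bounds.

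Keep the same $\beta$ and graph, but take $U_\alpha=V_\alpha=\emptyset$. Then $\mathbf M_\alpha$ is a scalar with mean zero and standard deviation $\Theta(n^2)$, and Theorem 1.3(3) also gives exponent $2$. Now $F=\emptyset$ dominates, and $\mathbf M_\alpha=-(1+o(1))n^{4-3\beta}$ with high probability.

Concentration can fail for rational $\beta$. Let $\beta=1/2$ and $\alpha=K_5$, with $U_\alpha=V_\alpha$ listing all five vertices. The graph $G$ contains $K_5$ with probability bounded away from $0$ and $1$. The norm is $\Theta(n^{5/2})$ if it does and $O(n^2)$ if it does not.

### 1.3 Our approach

A product of edge indicators vanishes if its edges form a graph that does not occur in $G$. We expand $\mathbf M_\alpha$ in indicators, discard these products, and convert back to Fourier characters. The result is an exact identity involving only admissible shapes, and the Euler characteristics are its coefficients.

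It remains to rule out cancellation between admissible shapes. We resample blocks of $G$ and take an iterated difference, which isolates a partite version of one shape. Fixing a copy of its minimum separator then exposes a rank-one matrix of the predicted norm. Random signs prevent the other terms from cancelling this matrix.

For hardness, we build a graph whose complex of admissible edge sets has, up to sign, the same reduced Euler characteristic as a given independence complex.

### 1.4 Related work

**Norm bounds.** Upper and lower bounds in the dense case are due to Ahn, Medarametla and Potechin [AMP16], and our rank-one test is modelled on their lower bound. The sparse upper bound is from [JPR+21]. Other moment methods for graph matrices appear in [RT23, TW25, BLNH25], and [XFQT26] studies the logarithmic factors. Bounded average degree is treated in [KPX24]. The second example above shows that already the second moment can exceed the typical size polynomially.

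**Conditioning.** The closest earlier work is the conditioning argument of [JPR+21] and [JPRX23, Appendix D]. It repeatedly removes edges from overly dense subgraphs and applies the triangle inequality. For a fixed shape, the argument of [JPRX23] yields the exponent $(|V(\alpha)|-\operatorname{def}(\alpha))/2$. Theorem 1.3(1) implies this bound, because $s(\alpha)\ge-\operatorname{def}(\alpha)$. Lemma 3.1 starts from their observation and keeps track of the signs.

**Random graphs and Euler characteristics.** Janson [Jan94] developed the limit theory of signed subgraph counts. The weight function and the special role of irrational $\beta$ go back to Shelah and Spencer [SS88]. Our gadgets resemble their rigid extensions and the caterpillars of [BCC+10]. Computing Euler characteristics is $\#\mathsf P$-hard [RS13], and Lemma 6.1 is a variant of that fact.

**Low-degree polynomials.** Dhawan, Mao and Wein [DMW23] proved the low-degree lower bound that we use for Theorem 1.5. Such a bound compares planted expectations with null second moments. For Gaussian or unbiased inputs, hypercontractivity converts it into a statement about spectral tests [KWB19]. That step fails on sparse graphs, and Theorem 1.2 replaces it.

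### 1.5 Organization of the paper

Section 2 collects definitions and cited results. Section 3 gives the decomposition, and Section 4 proves Theorems 1.1 and 1.2. Sections 5, 6 and 7 prove Theorems 1.3, 1.4 and 1.5. The gadgets are constructed in Appendix A.

## 2 Preliminaries

### 2.1 Shapes and graph matrices

Let $G_e$ be the indicator of the edge $e$, and let $\chi_e=(G_e-p)/\sqrt{p(1-p)}$ and $\chi_F=\prod_{e\in F}\chi_e$.

**Definition 2.1 (Shape).** A shape $\alpha$ is a simple graph with two tuples $U_\alpha,V_\alpha$ of *roots*. Each tuple has distinct entries, and the tuples may overlap. Every vertex that is not a root lies on an edge. An isomorphism of shapes must match the tuples entry by entry.

**Definition 2.2 (Graph matrix).** With rows and columns indexed by ordered subsets of $[n]$, and with $\mathbf E_{A,A'}$ denoting a matrix unit,
$$\mathbf M_\alpha=\sum_{\varphi:V(\alpha)\hookrightarrow[n]}\chi_{\varphi(E(\alpha))}\,\mathbf E_{\varphi(U_\alpha),\varphi(V_\alpha)} .$$

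By Fourier expansion, graph matrices of bounded-size shapes span all $S_n$-equivariant matrices that are indexed by bounded tuples and have bounded-degree polynomial entries.

**Definition 2.3 (Separator).** A set $S\subseteq V(\alpha)$ is a separator if it meets every path from $U_\alpha$ to $V_\alpha$, including one-vertex paths. It is *minimum* if $w_\alpha(S)=s(\alpha)$.

Every superset of a separator is a separator. We write $w(F)=|V(F)|-\beta|F|$, so that $\operatorname{def}(F)=-\min_{F'\subseteq F}w(F')$. If $\beta$ is irrational, no nonempty edge set or vertex set has weight zero.

### 2.2 Norm bounds

**Fact 2.4** ([JPR+21]; [JPRX23, Appendix D]). *For every shape $\alpha$ with $v\ge1$ vertices and every integer $r\ge1$,*
$$\mathbb E\operatorname{tr}\big((\mathbf M_\alpha\mathbf M_\alpha^\top)^r\big)\le n^{v}\big((2rv)^v\,n^{b(\alpha)}\big)^{2r}.$$

For a fixed shape, Markov's inequality with $r=\lceil\log n\rceil$ gives
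$$\Pr\big[\|\mathbf M_\alpha\|>n^{b(\alpha)}\log^{v+1}n\big]=n^{-\omega(1)}.\tag{1}$$

### 2.3 Decoupling and anti-concentration

**Fact 2.5** (Decoupling, see [CTV06]). *Let $X_0,\dots,X_d$ be independent, and let $X_1',\dots,X_d'$ be independent copies of $X_1,\dots,X_d$. For $J\subseteq[d]$, let $X^J$ be the tuple with $X_i$ replaced by $X_i'$ for $i\in J$. For every measurable set $\mathcal A$,*
$$\Pr[X^J\in\mathcal A\text{ for all }J]\ge\Pr[X^\emptyset\in\mathcal A]^{2^d}.$$

This follows from one application of Cauchy–Schwarz for each $i\in[d]$.

**Fact 2.6** ([RV13, MNV16]). *Let $f$ be a multilinear polynomial of degree $d\ge1$ in independent uniform signs. Suppose $g$ pairwise disjoint monomials of degree $d$ have coefficients of absolute value at least $t$. Then $\Pr[|f|<t/2]\le C_d\,g^{-c_d}$, where $C_d,c_d>0$ depend only on $d$.*

## 3 Decomposition into Admissible Shapes

Let $\rho=\sqrt{p/(1-p)}$, and let $(a)_j$ denote the falling factorial.

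**Lemma 3.1.** *Suppose $G$ contains no copy of any subset of $E(\alpha)$ that is not $\eta$-admissible. Then*
$$\mathbf M_\alpha=\sum_{\substack{F\subseteq E(\alpha)\\ \eta\text{-admissible}}}\mu_\eta(F)\,(-\rho)^{|E(\alpha)\setminus F|}\,\big(n-|V(\alpha_F)|\big)_{|V(\alpha)|-|V(\alpha_F)|}\ \mathbf M_{\alpha_F}.$$

*Proof.* Fix an embedding and identify $E=E(\alpha)$ with its image. We have
$$\chi_E=\sum_{F'\subseteq E}(-\rho)^{|E\setminus F'|}\prod_{e\in F'}(\chi_e+\rho).$$
Since $\chi_e+\rho$ is a multiple of $G_e$, the terms with inadmissible $F'$ vanish. Expanding the other terms gives
$$\chi_E=\sum_{F'\text{ admissible}}\ \sum_{F\subseteq F'}(-\rho)^{|E\setminus F'|}\rho^{|F'\setminus F|}\chi_F=\sum_{F\text{ admissible}}\mu_\eta(F)(-\rho)^{|E\setminus F|}\chi_F .$$
Now sum over embeddings. The falling factorial counts the extensions to $V(\alpha)$ of an embedding of $\alpha_F$. ∎

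**Corollary 3.2.** *For fixed $D$ and $\eta$ there is $c>0$ such that, with probability $1-O(n^{-\eta-c})$, the identity in Lemma 3.1 holds for all shapes on at most $D$ vertices.*

*Proof.* There are finitely many graphs $F$ on at most $D$ vertices with $w(F)<-\eta$. Each occurs in $G$ with probability at most $n^{w(F)}$. ∎

## 4 Norm Lower Bounds

### 4.1 Setup

Fix a shape $\tau$ with $v$ vertices, and disjoint sets $W_i\subseteq[n]$ of size $\lfloor n/v\rfloor$ for $i\in V(\tau)$. The *block* of an edge $ij\in E(\tau)$ is the set of pairs between $W_i$ and $W_j$.

Let $G'$ be an independent copy of $G$, and put $\xi_e=(\chi_e(G)-\chi_e(G'))/\sqrt2$. With $\tilde p=2p(1-p)$, the variable $\xi_e$ takes each of the values $\pm\tilde p^{-1/2}$ with probability $\tilde p/2$, and is otherwise zero. In particular $\mathbb E\xi_e^2=1$ and $\mathbb E\xi_e^4=1/\tilde p$.

**Definition 4.1 (Partite graph matrix).**
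$$\widetilde{\mathbf M}_\tau=\sum_{\varphi\in\prod_iW_i}\ \prod_{e\in E(\tau)}\xi_{\varphi(e)}\ \mathbf E_{\varphi(U_\tau),\varphi(V_\tau)} .$$

### 4.2 Lower bound for one partite matrix

**Lemma 4.2.** *If $\tau$ is $\eta$-admissible, then $\|\widetilde{\mathbf M}_\tau\|\ge n^{b(\tau)}/\log n$ with probability $\Omega(n^{-\eta})$. If $w_\tau(I)>0$ for every nonempty $I\subseteq V(\tau)$, then this holds with high probability.*

*Proof.* The case $v=0$ is trivial. Let $S$ be an inclusion-maximal minimum separator. Then
$$w_\tau(S\cup I)>w_\tau(S)\quad\text{for every nonempty }I\subseteq V(\tau)\setminus S.\tag{2}$$
Fix an integer $m\ge1$. Choose disjoint sets $W_{i,1},\dots,W_{i,m}\subseteq W_i$ of size $N=\lfloor n/(vm)\rfloor$.

*Step 1: a copy of the separator.* For $j\in[m]$, let $Y_j$ count the maps $\psi\in\prod_{i\in S}W_{i,j}$ with $\xi_{\psi(e)}\ne0$ for all $e\in E(S)$. Classifying pairs of maps by the set $I$ on which they agree gives
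$$\Pr[Y_j>0]\ge\frac{(\mathbb EY_j)^2}{\mathbb EY_j^2}\ge\Big(\sum_{I\subseteq S}N^{-|I|}\tilde p^{-|E(I)|}\Big)^{-1}.$$
The summand is $1$ for $I=\emptyset$ and $O(n^{-w_\tau(I)})$ in general. So this probability is $\Omega(n^{-\eta})$, and it is $1-o(1)$ under the positivity assumption. Let $\psi_j$ be the first map counted by $Y_j$, or a fixed element of $\prod_{i\in S}W_{i,j}$ if there is none.

*Step 2: a rank-one matrix.* Condition on the blocks of $E(S)$. Let
$$\mathbf X_j=\sum_\varphi\ \prod_{e\in E(\tau)\setminus E(S)}\xi_{\varphi(e)}\ \mathbf E_{\varphi(U_\tau),\varphi(V_\tau)},$$
where $\varphi$ extends $\psi_j$ and sends each $i\notin S$ into $W_{i,j}$.

Let $L$ be the set of vertices reachable from $U_\tau\setminus S$ in $\tau-S$, and let $R=V(\tau)\setminus(S\cup L)$. No edge joins $L$ to $R$. The row index depends only on $\varphi|_L$ and the column index only on $\varphi|_R$. Hence the sum factors, $\mathbf X_j$ has rank at most one, and $\|\mathbf X_j\|=\|\mathbf X_j\|_F$.

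Two different maps contributing to the same entry differ at a non-root vertex, and so they differ on an edge. Their terms are orthogonal, which gives $\mathbb E\|\mathbf X_j\|_F^2=N^{v-|S|}$.

The fourth moment is a sum over $\varphi_1,\dots,\varphi_4$ with $\varphi_1=\varphi_2$ and $\varphi_3=\varphi_4$ on the roots. In a term with nonzero expectation, every variable $\xi$ has even multiplicity. So for each $i\notin S$, the four images of $i$ either coincide or form two pairs. Let $I$ be the set of $i\notin S$ where they coincide. At most $3^vN^{2(v-|S|)-|I|}$ terms have a given $I$, and only edges inside $S\cup I$ can give a variable of multiplicity four. By (2),
$$\mathbb E\|\mathbf X_j\|_F^4\le3^vN^{2(v-|S|)}\sum_{I\subseteq V(\tau)\setminus S}N^{-|I|}\tilde p^{-|E(S\cup I)\setminus E(S)|}=(3^v+o(1))N^{2(v-|S|)}.$$
By the Paley–Zygmund inequality, $\|\mathbf X_j\|^2\ge N^{v-|S|}/2$ with conditional probability at least $3^{-v}/5$. Call $j$ *good* if this holds and $Y_j>0$. These events are independent for different $j$.

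*Step 3: random signs.* For $j\in[m]$, let $Q_{i,j}=\{\psi_j(i)\}$ if $i\in S$ and $Q_{i,j}=W_{i,j}$ otherwise. Let $Q_{i,0}$ be the rest of $W_i$. For $\mathbf j\in\{0,\dots,m\}^{V(\tau)}$, let $\mathbf T_{\mathbf j}$ be the part of the sum in Definition 4.1 with $\varphi\in\prod_iQ_{i,j_i}$. If $j$ is good, then
$$\|\mathbf T_{(j,\dots,j)}\|\ge t:=\tilde p^{-|E(S)|/2}\big(N^{v-|S|}/2\big)^{1/2}=\Theta(n^{b(\tau)}).$$

Take independent uniform signs $\zeta_{i,j}$ and put $\mathbf T^\zeta=\sum_{\mathbf j}\big(\prod_i\zeta_{i,j_i}\big)\mathbf T_{\mathbf j}$. We claim that $\|\mathbf T^\zeta\|$ has the same law as $\|\widetilde{\mathbf M}_\tau\|$. Condition on $\zeta$ and on all $|\xi_e|$. This determines the sets $Q_{i,j}$ and leaves the signs of the nonzero $\xi_e$ independent and uniform. If $i$ lies on an edge, absorb the signs $\zeta_{i,\cdot}$ into the variables of that edge's block. Otherwise $i$ is a root, and these signs multiply entire rows or columns. This proves the claim.

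Now fix $\xi$, and suppose that $g\ge1$ indices are good. For each good $j$, let $x_j,y_j$ be top left and right unit singular vectors of $\mathbf T_{(j,\dots,j)}$. If $U_\tau\ne\emptyset$, these matrices are supported on disjoint sets of rows, and we let $x=\sum_jx_j$. If $U_\tau=\emptyset$, let $x=1$. Define $y$ in the same way. Then
$$f(\zeta)=x^\top\mathbf T^\zeta y$$
is multilinear of degree $v$, and $|f|\le m\|\mathbf T^\zeta\|$. For good $j$, the coefficient of $\prod_i\zeta_{i,j}$ has absolute value at least $t$.

For the first assertion take $m=1$. The index $1$ is good with probability $\Omega(n^{-\eta})$. Whatever the other signs are, averaging $f\cdot\prod_i\zeta_{i,1}$ over the $v$ signs $\zeta_{i,1}$ returns the coefficient of $\prod_i\zeta_{i,1}$. So $\Pr_\zeta[|f|\ge t]\ge2^{-v}$.

Under the positivity assumption, each index is good with probability at least $3^{-v}/6$ for large $n$. Chebyshev's inequality for $g$ and Fact 2.6 give
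$$\limsup_{n\to\infty}\Pr\big[\|\widetilde{\mathbf M}_\tau\|<t/(2m)\big]\le O_v(m^{-1}+m^{-c_v}).$$
For fixed $m$ and large $n$ we have $t/(2m)\ge n^{b(\tau)}/\log n$. Letting $m\to\infty$ proves the second assertion. ∎

### 4.3 Isolating one shape

*Proof of Theorem 1.2.* Part 1 follows from (1) and the triangle inequality.

For the other parts, let $D$ bound the number of vertices of the shapes in $\mathcal T$, and put
$$a_\tau=|c_\tau|n^{b(\tau)},\qquad r(\tau)=(D+1)|E(\tau)|+|V(\tau)|,\qquad\Lambda=\log^{D+3}n .$$
Choose $\tau\in\mathcal T$ maximizing $a_\tau\Lambda^{r(\tau)}$. Then $a_\tau\ge B/\log^{O(1)}n$, and $a_\sigma\le a_\tau/\Lambda$ whenever $r(\sigma)>r(\tau)$.

Use the setup of Section 4.1 for $\tau$, and let $d=|E(\tau)|$. For $J\subseteq E(\tau)$, form $G^J$ from $G$ by taking the blocks of the edges in $J$ from $G'$. Each $G^J$ has law $G(n,p)$. For a matrix function $\mathbf A$ of the graph, let $\Delta\mathbf A$ be the submatrix of
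$$\sum_{J\subseteq E(\tau)}(-1)^{|J|}\mathbf A(G^J)$$
with rows in $\prod_{i\in U_\tau}W_i$ and columns in $\prod_{i\in V_\tau}W_i$.

**Claim 4.3.** *We have $\Delta\mathbf M_\tau=2^{d/2}|\mathrm{Aut}(\tau)|\,\widetilde{\mathbf M}_\tau$. If $\sigma\in\mathcal T\setminus\{\tau\}$ and $r(\sigma)\le r(\tau)$, then $\Delta\mathbf M_\sigma=0$.*

*Proof of the claim.* Suppose $r(\sigma)\le r(\tau)$ and an embedding $\varphi$ of $\sigma$ contributes to $\Delta\mathbf M_\sigma$. Its edges must meet all $d$ blocks, since otherwise the alternating sum cancels. So $\sigma$ has exactly $d$ edges, one in each block, and $|V(\sigma)|\le|V(\tau)|$.

Every vertex $u$ of $\sigma$ is a root or lies on an edge. Hence $\varphi(u)\in W_{h(u)}$ for some $h(u)\in V(\tau)$. The map $h$ matches the root tuples and is a bijection on edges. It is onto, because every vertex of $\tau$ is also a root or lies on an edge. Therefore $h$ is an isomorphism, and $\sigma=\tau$. For each automorphism $h$, the corresponding embeddings contribute $2^{d/2}\widetilde{\mathbf M}_\tau$. ∎

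Apply (1) to the shapes $\sigma$ with $r(\sigma)>r(\tau)$, on each $G^J$. With probability $1-n^{-\omega(1)}$,
$$\|\Delta\mathbf P\|\ge|c_\tau|\,\|\widetilde{\mathbf M}_\tau\|-O(a_\tau/\log^2n).$$
If the event of Lemma 4.2 also holds, then $\|\Delta\mathbf P\|\ge a_\tau/(2\log n)$. In that case some $J$ satisfies
$$\|\mathbf P(G^J)\|\ge t':=\frac{a_\tau}{2^{d+1}\log n}.$$
A union bound over $J$ gives $\Pr[\|\mathbf P\|\ge t']=\Omega(n^{-\eta})$, which is part 2.

In part 3, every nonempty vertex set of $\tau$ has positive weight, so such a $J$ exists with high probability. Apply Fact 2.5 with the blocks as $X_1,\dots,X_d$ and the remaining pairs as $X_0$. It gives $\Pr[\|\mathbf P\|<t']^{2^d}=o(1)$. ∎

### 4.4 Final norm formula

*Proof of Theorem 1.1.* Group the right side of Lemma 3.1 by isomorphism type. The type of $\alpha_F$ has a nonzero coefficient exactly when $F$ is visible, and that coefficient has order $n^{\theta(F)-b(\alpha_F)}$. So Theorem 1.2 applies with $B=\Theta(n^{\nu_\eta(\alpha)})$. By Corollary 3.2, passing back to $\mathbf M_\alpha$ changes each probability by $O(n^{-\eta-c})$. Adjusting $c$ and $C$ gives all three parts. ∎

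## 5 Separator Formulas

### 5.1 The densest part of a shape

Fix a set $Z\subseteq V(\alpha)$ of minimum weight, so that $w_\alpha(Z)=-\operatorname{def}(\alpha)$.

**Lemma 5.1.** *For all $F\subseteq E(\alpha)$ and $T\subseteq V(\alpha)$,*
$$w_F(T)-w_F(T\cap Z)\ge w_\alpha(T\cup Z)-w_\alpha(Z)\ge0.\tag{3}$$
*Consequently:*

- *(a) $w_\alpha(T\cup Z)\le w_\alpha(T)$.*
- *(b) $F$ is $\eta$-admissible if and only if $F\cap E(Z)$ is.*
- *(c) $\mu_\eta(F)=0$ unless $F\supseteq E(\alpha)\setminus E(Z)$.*

*Proof.* Both differences in (3) count the vertices of $T\setminus Z$, and every edge subtracted in the first is also subtracted in the second. The second difference is nonnegative by the choice of $Z$.

For (a), take $F=E(\alpha)$ and use $w_\alpha(T\cap Z)\ge w_\alpha(Z)$. Part (b) follows from $w_F(T)\ge w_F(T\cap Z)$. For (c), suppose an edge lies outside both $F$ and $E(Z)$. By (b), toggling it pairs off the terms of $\mu_\eta(F)$ with opposite signs. ∎

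**Lemma 5.2.** *Let $F$ be $\eta$-admissible with $\mu_\eta(F)\ne0$. Let $S$ be a minimum separator of $\alpha_F$, and let $T=(S\cup Z)\cap V(\alpha_F)$. Then*
$$2\theta(F)=|V(\alpha)|-w_F(S)-w_F(T)+w_\alpha(S\cup Z),\tag{4}$$
*and $\theta(F)\le b(\alpha)-\operatorname{def}(\alpha)+\eta$.*

*Proof.* Let $i$ and $j$ count the vertices and edges deleted in passing from $\alpha$ to $\alpha_F$. By definition, $2\theta(F)=|V(\alpha)|-w_F(S)+i-\beta j$. By Lemma 5.1(c), everything deleted lies in $Z$, so $w_F(T)=w_\alpha(S\cup Z)-i+\beta j$. This proves (4).

By (3) and admissibility, both $w_F(S)$ and $w_F(T)$ are at least $w_\alpha(S\cup Z)+\operatorname{def}(\alpha)-\eta$. A path in $\alpha$ that avoids $Z$ uses only edges of $F$, so $S\cup Z$ is a separator of $\alpha$ and $w_\alpha(S\cup Z)\ge s(\alpha)$. Substitute these bounds in (4). ∎

### 5.2 Proof of Theorem 1.3

The value $\theta(F)$ depends only on the isomorphism type of $\alpha_F$. So $\nu_\eta(\alpha)=\theta(F)$ for some $F$ with $\mu_\eta(F)\ne0$.

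*Part 1.* If $\operatorname{def}(\alpha)\le\eta$, then all edge sets are admissible, and $\mu_\eta(F)=0$ for $F\ne E(\alpha)$. The other case is Lemma 5.2.

*Part 2.* Let $m=1/\beta$. For $T\subseteq Z$, the inequality $w_\alpha(Z\setminus T)\ge w_\alpha(Z)$ says that at least $m|T|$ edges of $E(Z)$ meet $T$. By Hall's theorem we can assign to each vertex of $Z$ exactly $m$ incident edges of $E(Z)$, using no edge twice. Let $F_0$ be the set of assigned edges. A vertex set $T$ contains at most $m|T|$ of them, so $F_0$ is $0$-admissible.

By Lemma 5.1(b), $F=F_0\cup(E(\alpha)\setminus E(Z))$ is also $0$-admissible. No $0$-admissible set has more than $m|Z|$ edges inside $Z$, so $F$ has maximum size and is visible. Moreover $V(\alpha_F)=V(\alpha)$ and $\beta|E(\alpha)\setminus F|=\operatorname{def}(\alpha)$.

Deleting these edges raises the weight of any separator by at most $\operatorname{def}(\alpha)$. Hence $b(\alpha_F)\ge b(\alpha)-\operatorname{def}(\alpha)/2$ and $\theta(F)\ge b(\alpha)-\operatorname{def}(\alpha)$. Part 1 gives equality.

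*Part 3.* Take $F$ with $\mu_0(F)\ne0$ and $\theta(F)=\nu_0(\alpha)$, and let $S,T$ be as in Lemma 5.2. Partition $V(\alpha_F)\setminus S$ into $L\supseteq U_\alpha\setminus S$ and $R\supseteq V_\alpha\setminus S$, with no edge of $F$ between them. Put
$$S_1=S\cup(L\cap Z),\qquad S_2=S\cup(R\cap Z).$$
Every edge of $\alpha$ at a vertex of $L\setminus Z$ belongs to $F$, so its other end is in $L\cup S$. Thus $S_1$ is a separator of $\alpha$, and likewise $S_2$.

With high probability, $G$ contains an induced copy of each fixed graph whose nonempty subgraphs all have positive weight [JŁR00, Chapter 3]. So $S_i$ has a placement in which the present edges are exactly those of $F$. This gives $w^*\le2w_F(S_i)-w_\alpha(S_i)$.

Now $w_F(S_1)+w_F(S_2)=w_F(S)+w_F(T)$, and $w_\alpha(S_i)\ge w_\alpha(S\cup Z)$ by Lemma 5.1(a). Averaging over $i=1,2$ and using (4),
$$w^*\le w_F(S)+w_F(T)-w_\alpha(S\cup Z)=|V(\alpha)|-2\nu_0(\alpha).$$
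Theorem 1.1(1) completes the proof. ∎

### 5.3 Large shapes

Sum-of-Squares lower bounds often use shapes whose size grows with $n$. The improved upper bound extends to them.

**Corollary 5.3.** *Fix $\eta>0$ and let $2\le D\le n$. With probability at least $1-2n^{-\eta}$, every shape $\alpha$ on at most $D$ vertices satisfies*
$$\|\mathbf M_\alpha\|\le(D\log n)^{O(|V(\alpha)|+|E(\alpha)|)}\,n^{b(\alpha)-\operatorname{def}(\alpha)+\eta}.$$

*Proof.* There are $2^{O(D^2)}$ such shapes. By Fact 2.4 with $r=D^2\lceil\log n\rceil$, with probability at least $1-n^{-\eta}$ they all satisfy $\|\mathbf M_\tau\|\le(D\log n)^{O(|V(\tau)|)}n^{b(\tau)}$.

The expected number of subgraphs of $G$ with $i\le D$ vertices and $j$ edges is at most $n^{i-\beta j}D^{2j}/(2^ji!j!)$. Summing over $i\ge2$ and $j\ge1$, with probability at least $1-n^{-\eta}$ none of them has weight below $-\eta-2j\log_nD$.

On this event Lemma 3.1 applies to $\alpha$ with $\eta'=\eta+2|E(\alpha)|\log_nD$. It has at most $2^{|E(\alpha)|}$ terms, each with $|\mu_{\eta'}|\le2^{|E(\alpha)|}$. Bound each nonzero term by Lemma 5.2. ∎

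## 6 Hardness of the Exponent

In this section $\beta$ is irrational, $\eta=0$, and shapes have no roots. If $F$ is admissible, the empty set is a minimum separator of $\alpha_F$, so
$$\theta(F)=|V(\alpha)|-\frac\beta2|E(\alpha)|-\frac{w(F)}2.\tag{5}$$
Every nonempty admissible $F$ has $w(F)>0$. The largest possible exponent is therefore attained exactly when $\mu_0(\emptyset)\ne0$.

### 6.1 Independence complexes and gadgets

For a graph $\Gamma$, let $\iota(\Gamma)=\sum_A(-1)^{|A|}$, summed over its independent sets.

**Lemma 6.1.** *There is a constant $d$ such that deciding whether $\iota(\Gamma)=0$ is $\mathsf{C_=P}$-hard for graphs of maximum degree at most $d$.*

*Proof.* Deciding whether a Boolean circuit accepts exactly half of its inputs is $\mathsf{C_=P}$-complete (see [Wag86] for this class). Make the fan-in and fan-out at most two, and introduce a variable for each gate. This gives a CNF of bounded width and bounded occurrence whose satisfying assignments correspond bijectively to inputs. Let $z$ be the output variable.

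Add the clause $u\vee\bar u$ for every variable $u$. Add a new symbol $z^*$ and the clause $z^*\vee\bar z$. The graph $\Gamma$ has a vertex for each literal, for $z^*$, and for each clause. Join complementary literals, join $z^*$ to $\bar z$, and join each clause to its members.

Fix an independent set of non-clause vertices. The signed sum over its extensions by clause vertices is zero unless it meets every clause. The sets that remain are the satisfying assignments, with $z^*$ included exactly when $z$ is true. So $\iota(\Gamma)$ is, up to sign, the number of accepted inputs minus the number of rejected inputs. ∎

**Definition 6.2 (Gadget).** Consider a graph whose vertices are divided into *terminals* and *inner* vertices. Assume that no vertex is isolated and no edge joins two terminals. For an edge set $F$, let $w^\circ(F)$ be the number of inner vertices it touches, minus $\beta|F|$. The graph is an *$x$-gadget* if its full edge set has $w^\circ=-x$ and every proper subset has $w^\circ\ge0$.

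**Lemma 6.3.** *There is $\beta_0\in(0,1/2)$ such that, for every integer $r\ge1/\beta_0$, an $x$-gadget with $r$ terminals exists for a dense set of $x\in(0,\beta_0)$.*

The proof is in Appendix A.

### 6.2 Proof of Theorem 1.4

*The construction.* Let $t=\lceil1/\beta_0\rceil$ and fix an integer $\lambda>t/\beta_0$. By Lemma 6.3, choose a $y$-gadget with $t$ terminals and then an $x$-gadget with $dt$ terminals such that
$$0<\varepsilon:=t-\lambda y<\frac y{2d},\qquad\Big(d-\frac12\Big)\varepsilon<x<d\varepsilon .$$
In particular $y>2x$. These two gadgets depend only on $\beta$.

Let $\Gamma$ have maximum degree at most $d$. A *site* is a set of $t$ new vertices. Create one site for each edge of $\Gamma$, shared by its two endpoints. Add private sites until every vertex of $\Gamma$ has exactly $d$ sites. Build a graph $H$ by attaching the following gadgets, with disjoint sets of inner vertices:

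- on each site, $\lambda$ copies of the $y$-gadget, called *fillers*;
- for each $u\in V(\Gamma)$, one $x$-gadget $g_u$ on the $d$ sites of $u$.

*From edges to gadgets.* The union of a family $\mathcal K$ of gadgets has weight
$$W(\mathcal K)=t\cdot\#\{\text{sites touched}\}-y\cdot\#\{\text{fillers}\}-x\cdot\#\{u:g_u\in\mathcal K\}.$$
Call $\mathcal K$ *feasible* if $W\ge0$ on all its subfamilies.

For $F\subseteq E(H)$, let $\mathcal K(F)$ be the family of gadgets wholly contained in $F$. The weight $w(F)$ is the number of terminals touched plus the sum of $w^\circ$ over the parts of $F$ in each gadget. Hence $w(F)\ge W(\mathcal K(F))$, and $F$ is admissible exactly when $\mathcal K(F)$ is feasible.

If a gadget has $a$ edges, its proper edge subsets have total sign $-(-1)^a$, while its full edge set has sign $(-1)^a$. It follows that
$$\mu_0(\emptyset)=\pm\sum_{\mathcal K\text{ feasible}}(-1)^{|\mathcal K|}.\tag{6}$$

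*Families that omit a filler cancel.* Suppose a family $\mathcal K'$ touches a site but omits one of its fillers. Let $\mathcal K''$ be obtained by removing all gadgets that touch this site. At most two of them are $x$-gadgets, so
$$W(\mathcal K')\ge W(\mathcal K'')+t-(\lambda-1)y-2x>W(\mathcal K'')+\varepsilon.\tag{7}$$
Fix an incomplete set of fillers, a site where a filler is missing, and a vertex $u$ using that site. Consider the families with exactly these fillers. By (7), adding or removing $g_u$ does not affect their feasibility. So they contribute zero to (6).

*The remaining families.* Let $\mathcal K$ consist of all fillers and the gadgets $g_u$ with $u\in A$. If $A$ contains two adjacent vertices, their gadgets and the fillers on their $2d-1$ sites have weight $(2d-1)\varepsilon-2x<0$. If $A$ is independent, a subfamily with $j$ of the $x$-gadgets touches at least $dj$ sites, so it has weight at least $j(d\varepsilon-x)\ge0$. Thus $\mathcal K$ is feasible exactly when $A$ is independent, and
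$$\mu_0(\emptyset)=\pm\iota(\Gamma).$$

*The gap.* We claim that every nonempty admissible $F\subseteq E(H)$ has $w(F)\ge c_0$, for a rational constant $c_0>0$ depending only on $\beta$. There are three cases.

- If $\mathcal K(F)=\emptyset$, then $w(F)$ is at least the value of $w^\circ$ on a nonempty proper subset of a gadget. There are finitely many such values, and all are positive since $\beta$ is irrational.
- If $\mathcal K(F)$ touches a site and omits one of its fillers, then $w(F)>\varepsilon$ by (7).
- Otherwise its $x$-gadgets correspond to an independent set, and $w(F)\ge\min\{\varepsilon,\ d\varepsilon-x\}$.

Let $\alpha$ be the disjoint union of $K=\lceil4|V(H)|/c_0^2\rceil$ copies of $H$, and let it have $v$ vertices and $e$ edges. Admissibility is decided separately in each copy, so $\mu_0$ is multiplicative over the copies.

If $\iota(\Gamma)\ne0$, then $\emptyset$ is visible, and (5) gives $\nu_0(\alpha)=v-\beta e/2$. If $\iota(\Gamma)=0$, then every $F$ with $\mu_0(F)\ne0$ meets all $K$ copies. Hence $w(F)/2\ge Kc_0/2\ge\sqrt v$, and (5) gives $\nu_0(\alpha)\le v-\beta e/2-\sqrt v$. The construction takes polynomial time, so Lemma 6.1 finishes the proof. ∎

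## 7 Spectral Tests for Densest $k$-Subgraph

We use the following low-degree bound.

**Fact 7.1** ([DMW23, Propositions 3.1 and 3.5, Lemma 3.4]). *Suppose $\gamma>\max\{\kappa\beta,\ \beta/2+2\kappa-1\}$ and $\ell=n^{o(1)}$. There is an event $\mathcal E$ of planted probability $1-o(1)$ such that every polynomial $f$ of degree at most $\ell$ satisfies*
$$|\mathbb E_{\rm planted}[f\mid\mathcal E]|\le(1+o(1))\big(\mathbb E_{G(n,p)}f^2\big)^{1/2}.$$

*Proof of Theorem 1.5.* Apply Lemma 3.1 with $\eta=0$ to each term of $\mathbf P$, and collect isomorphic shapes. Call the result $\mathbf P'$, and let $B$ be its parameter in Theorem 1.2. Under $G(n,p)$ we have $\mathbf P=\mathbf P'$ with high probability, and $\|\mathbf P'\|\ge B/\log^Cn$ with probability $\Omega(1)$. Therefore $B\le t_n\log^Cn$ for large $n$.

We next show that $\mathbf P=\mathbf P'$ with high probability in the planted model too. Let $F$ be a fixed edge-minimal graph with $w(F)<0$, and let $A\subseteq V(F)$. Since $\gamma>\kappa\beta$, the expected number of copies of $F$ whose planted vertices are exactly those of $A$ is at most
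$$n^{w(F)-(1-\kappa)w_F(A)}.$$
If $A\ne V(F)$, minimality gives $w_F(A)\ge0$. If $A=V(F)$, the exponent is $\kappa w(F)$. In both cases the exponent is negative, so the hypothesis of Lemma 3.1 holds with high probability.

Finally, let $\tau$ be a shape in $\mathbf P'$ with $v\ge1$ vertices. Put $r=\lceil\log n\rceil$ and $f=\operatorname{tr}((\mathbf M_\tau\mathbf M_\tau^\top)^r)$. This polynomial has degree $O(\log n)$, and $f^2\le n^v\operatorname{tr}((\mathbf M_\tau\mathbf M_\tau^\top)^{2r})$. Facts 7.1 and 2.4 give
$$\mathbb E_{\rm planted}[f\mid\mathcal E]\le2n^v\big((4rv)^vn^{b(\tau)}\big)^{2r}.$$
By Markov's inequality, $\|\mathbf M_\tau\|\le n^{b(\tau)}\log^{v+1}n$ with high probability in the planted model. The empty shape has norm $1$. Summing over shapes gives $\|\mathbf P\|\le B\log^{O(1)}n\le t_n\log^{O(1)}n$. ∎

## 8 Conclusion

Vertex separators determine the norms of those sparse graph matrices whose shapes can occur in the random graph. Every other graph matrix agrees with high probability with a combination of these, and the difficulty lies entirely in deciding which coefficients vanish.

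Three limitations remain. Our lower bounds are for shapes of fixed size, and we have not determined the logarithmic factors. For rational $\beta$ we find the optimal high-probability exponent, but not the limiting law of $\log_n\|\mathbf M_\alpha\|$. We also do not know the complexity of $\nu_0$ when $\beta$ is rational and $1/\beta$ is not an integer. The first such case is $\beta=2/3$.

## References

[AMP16] K. Ahn, D. Medarametla, A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

[BCC+10] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for Densest $k$-Subgraph. STOC 2010.

[BHK+16] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. FOCS 2016.

[BLNH25] A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. STOC 2025.

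[CTV06] K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. Duke Math. J., 2006.

[DMW23] A. Dhawan, C. Mao, A. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.

[Jan94] S. Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. Mem. Amer. Math. Soc., 1994.

[JŁR00] S. Janson, T. Łuczak, A. Ruciński. *Random Graphs.* Wiley, 2000.

[JPR+21] C. Jones, A. Potechin, G. Rajendran, M. Tulsiani, J. Xu. Sum-of-squares lower bounds for sparse independent set. FOCS 2021.

[JPRX23] C. Jones, A. Potechin, G. Rajendran, J. Xu. Sum-of-squares lower bounds for Densest $k$-Subgraph. arXiv:2303.17506.

[KPX24] P. Kothari, A. Potechin, J. Xu. Sum-of-squares lower bounds for independent set on ultra-sparse random graphs. STOC 2024.

[KWB19] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

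[MNV16] R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. Theory of Computing, 2016.

[RS13] B. Roune, E. Sáenz-de-Cabezón. Complexity and algorithms for Euler characteristic of simplicial complexes. J. Symbolic Comput., 2013.

[RT23] G. Rajendran, M. Tulsiani. Concentration of polynomial random matrices via Efron–Stein inequalities. SODA 2023.

[RV13] A. Razborov, E. Viola. Real advantage. ACM Trans. Comput. Theory, 2013.

[SS88] S. Shelah, J. Spencer. Zero-one laws for sparse random graphs. J. Amer. Math. Soc., 1988.

[Tod91] S. Toda. PP is as hard as the polynomial-time hierarchy. SIAM J. Comput., 1991.

[TW25] M. Tulsiani, J. Wu. Simple norm bounds for polynomial random matrices via decoupling. ITCS 2025.

[Wag86] K. Wagner. The complexity of combinatorial problems with succinct input representation. Acta Informatica, 1986.

[XFQT26] H. Xu, S. Fu, Y. Qiao, D. Tao. Sharp norms from finite structure: graph matrices and structured chaoses. arXiv:2609.14266.

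## A Proof of Lemma 6.3

**The case $\beta<1/2$.** Take $\beta_0=\beta$. For a large odd integer $v$, put
$$e=\lceil v/\beta\rceil,\qquad x=\beta e-v,\qquad h=e-2v .$$
Since $2/\beta$ is irrational, these values of $x$ are dense in $(0,\beta)$.

The inner vertices are $\mathbb Z_v$, with all edges $\{i,i+1\}$ and $\{i,i+2\}$. Give vertex $i$ a further $\lfloor(i+1)h/v\rfloor-\lfloor ih/v\rfloor$ edges to terminals, and assign their terminals in cyclic order. We have $h/v<1/\beta-1$, so each inner vertex has fewer than $r$ such edges and the graph is simple. Also $h\ge(1/\beta-2)v\ge r$, so every terminal is used. There are $e$ edges in all, so the full edge set has $w^\circ=-x$.

Let $F$ be a nonempty proper edge subset, and let $T$ be the set of inner vertices it touches. If $T=\mathbb Z_v$, then $w^\circ(F)\ge\beta-x>0$. Otherwise $T$ is a union of $a\ge1$ maximal arcs, and $F$ contains:

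- at most $|T|-a$ edges $\{i,i+1\}$;
- at most $|T|-1$ edges $\{i,i+2\}$, since these form a single cycle when $v$ is odd;
- at most $|T|h/v+a$ edges to terminals.

Hence $|F|\le|T|e/v-1$, and $w^\circ(F)\ge\beta-x|T|/v>0$.

**The case $\beta>1/2$.** Let $\ell=\lfloor1/(1-\beta)\rfloor$ and $\beta_0=1-\ell(1-\beta)$. Then $\beta_0$ is irrational and $0<\beta_0<1-\beta<1/2$. Take an $x$-gadget for the parameter $\beta_0$, and replace each edge by a path of $\ell$ edges whose interior vertices are inner.

Counting only its interior vertices, a complete path contributes $\ell-1-\beta\ell=-\beta_0$ to $w^\circ$. A proper subset of the path with $j$ edges touches at least $j$ interior vertices, so its contribution is nonnegative. Thus $w^\circ$ of an edge set is at least the value, at parameter $\beta_0$, of the set of original edges whose paths it contains. Equality holds for the full edge set. The subdivided graph is therefore an $x$-gadget for $\beta$. ∎
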